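# Sharp Prediction Horizons for the Relaxed Lyapunov Inequality in MPC of a Suppressible SEIR Epidemic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model predictive control (MPC) without terminal ingredients for an SEIR epidemic with an infection cap. We assume that the disease spreads without intervention and that maximal intervention suppresses it. The running cost is a positive definite quadratic form in the infected compartments plus $\mu\in[0,1]$ times such a form in the intervention. We determine the prediction horizon needed for the relaxed Lyapunov inequality, with a fixed relaxation parameter, on all admissible states with prevalence at least $\varepsilon$. For $\mu\ge C\varepsilon^2$ it has exact order $\varepsilon^{-1/2}+\mu^{-1/2}\log(\sqrt\mu/\varepsilon)$, whereas for $\mu\le c\varepsilon^2$ it is bounded. Cheaper interventions thus raise the horizon to order $1/\varepsilon$ before it collapses. For fixed $\mu>0$ it is asymptotic to $c_\star/\sqrt\varepsilon$ with an explicit constant. Recursive feasibility and convergence need only a bounded horizon.

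## 1. Introduction

Compartmental models describe an epidemic through the proportions of a population in each stage of a disease [1, 2]. Distancing and quarantine enter them as inputs, and hospital capacity as a state constraint. Model predictive control (MPC) handles such constraints by repeatedly solving a finite-horizon optimal control problem (OCP).

When the OCP has no terminal cost or terminal constraint, stability and performance are usually certified by a *relaxed Lyapunov inequality* for its value function [3, 4]. Under cost controllability this inequality holds for long horizons. See [5] for quantitative estimates and [6] for state constraints. Without cost controllability, quadratic costs can fail at every horizon, as shown in [7, 8] for systems whose linearisation is not stabilisable. In [9], cheap control is shown to permit short stabilising horizons for certain minimum-phase systems, while a positive lower bound persists for a class of non-minimum-phase systems.

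For the SEIR model, Sauerteig et al. [10] analyse MPC with a terminal set. They also observe that outbreaks near the herd immunity threshold are very slow, and that cost controllability fails on the admissible set. More recently, terminal ingredients have been designed for network epidemics [11], and turnpike behaviour without them has been studied numerically [12].

Our starting point is the paper of Esterhuizen, Sauerteig, Streif and Worthmann [13], which removes the terminal ingredients from [10]. Its main theorem asserts the relaxed Lyapunov inequality, for some finite horizon, after certain states with at most a proportion $\varepsilon$ of infectious individuals have been excluded. Infections have weight $\lambda$ and interventions have weight $1-\lambda$. The dependence of the horizon on $\varepsilon$ and $\lambda$ is not determined there, and quadratic costs with cross terms are left open.

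We prove matching lower and upper bounds for this horizon on the admissible states with prevalence at least $\varepsilon$. We assume that the epidemic spreads without intervention and can be suppressed, and we allow arbitrary positive definite weight matrices. Put $\mu=(1-\lambda)/\lambda$. For a fixed relaxation parameter, Theorem 1 gives the following orders as $\varepsilon\to0$.

| Intervention weight $\mu$ | Order of the required horizon |
|---|---|
| $\varepsilon^a$ with $0\le a<1$ | $\varepsilon^{-1/2}$ |
| $\varepsilon^a$ with $1\le a<2$ | $\varepsilon^{-a/2}\log(1/\varepsilon)$ |
| $C\varepsilon^2$ with $C$ large | $1/\varepsilon$ |
| at most $c\varepsilon^2$ with $c$ small | $1$ |

The lower bounds exclude every shorter horizon. For fixed $\mu>0$, Theorem 2 identifies the leading constant. We also show that the domain stated in [13] must be reduced when $\lambda<1$, since no horizon works on it. We know of no earlier lower bounds for this horizon.

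Section 2 introduces the model. Section 3 analyses the OCP and ends with the main theorems. Section 4 evaluates the leading term in an example, and Section 5 concludes. The longest proof is in the appendix.

## 2. The Constrained SEIR Model and Basic Estimates

### 2.1. Model and admissible set

As in [13], the state $x=(S,E,I)$ obeys
$$
\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I,
$$
where $\eta>0$. The measurable input $u=(\beta,\gamma)$ takes values in $\mathbb U=[\beta_{\min},\beta_{\rm nom}]\times[\gamma_{\rm nom},\gamma_{\max}]$, with $0<\beta_{\min}<\beta_{\rm nom}$ and $0<\gamma_{\rm nom}<\gamma_{\max}$. For a cap $I_{\max}\in(0,1]$, let
$$
\mathbb X=\{x\in[0,1]^3: S+E+I\le1,\ I\le I_{\max}\}.
$$
Throughout the paper we assume
$$
\gamma_{\rm nom}<\beta_{\rm nom},\qquad \beta_{\min}<\gamma_{\max}. \tag{1}
$$
The example in [10, 13] satisfies (1).

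The admissible set $\mathcal A$ consists of the states from which some input keeps the trajectory in $\mathbb X$ forever. We call $Z=E+I$ the *prevalence* and put
$$
\mathcal A_\varepsilon=\{x\in\mathcal A: Z\ge\varepsilon\},\qquad 0<\varepsilon\le 1.
$$

### 2.2. Coordinates at the herd immunity threshold

Let $u_{\rm nom}=(\beta_{\rm nom},\gamma_{\rm nom})$, $\bar S=\gamma_{\rm nom}/\beta_{\rm nom}$ and $\bar\theta=\eta/(\eta+\gamma_{\rm nom})$. For $Z>0$ define
$$
s=S-\bar S,\qquad \theta=I/Z,\qquad v=u-u_{\rm nom},\qquad w=v_2-\bar Sv_1\ge0 .
$$
The growth rate $r=\dot Z/Z$ and the infectious share $\theta$ satisfy
$$
r=\theta(\beta S-\gamma)=\theta(\beta s-w),\qquad
\dot\theta=-(\eta+\gamma_{\rm nom})(\theta-\bar\theta)-\theta(v_2+r). \tag{2}
$$
With $h(S)=S-\bar S-\bar S\log(S/\bar S)$ and $h(0)=\infty$, set
$$
H=Z+h(S),\qquad M=Z+h(\max\{S,\bar S\}).
$$
The function $H$ is the classical first integral of the uncontrolled model.

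The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on the data $Q,R,\delta,\alpha$ introduced below. They do not depend on $\varepsilon$, the horizon or the state, nor on $\mu$ unless $\mu$ is declared fixed. We write $f\asymp g$ for $cg\le f\le Cg$, and $s_+=\max\{s,0\}$.

**Lemma 1.** *For every initial state in $\mathbb X$ with $Z>0$ and every input:*

1. *$\theta(t)\ge c$ for $t\ge1$.*
2. *$Z\le M\le1$, $M\asymp Z+s_+^2$, and $M$ is non-increasing. If $S>0$, then $\dot H=-wI$.*
3. *$\int_t^\infty Z\le C\sqrt{M(t)}$.*

*Moreover, $\{x\in\mathbb X:Z\le I_{\max}\}\subseteq\mathcal A$.*

*Proof.* The first assertion follows from $\dot\theta\ge\eta-C\theta$. The second follows from $h''=\bar S/S^2$, from $h(S)\le S$ for $S\ge \bar S$, and by differentiation.

For the third, take $t=0$. Since $(S+Z)^{\cdot}=-\gamma I$ and $(S+E)^{\cdot}=-\eta E$, it suffices to show $S(0)-S(t')\le C\sqrt{M(0)}$ for all $t'$. If $s(0)\ge0$, this follows from $\bar Ss^2/2\le H\le M(0)$. If $0<S(0)<\bar S$, it follows from
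$$
\tfrac12\bar S\,(S(0)-S(t'))^2\le h(S(t'))-h(S(0))\le Z(0).
$$
The case $S(0)=0$ is trivial. Finally, the input $(\beta_{\min},\gamma_{\max})$ makes $Z$ non-increasing, by (1). ∎

## 3. Prediction Horizons for MPC without Terminal Ingredients

### 3.1. The optimal control problem and the MPC scheme

Fix positive definite matrices $Q,R\in\mathbb R^{2\times2}$. For $\mu\in[0,1]$ let
$$
\ell(x,u)=\|(E,I)\|_Q^2+\mu\|v\|_R^2. \tag{3}
$$
Up to a positive factor, the cost in [13] has this form. Weights $\mu>1$ can be absorbed into $R$.

Let $V_T(x^0)$ be the minimum of $\int_0^T\ell$ over the inputs that keep the trajectory from $x^0$ in $\mathbb X$ on $[0,T]$. Feasible problems have minimisers, because the system is control-affine, $\mathbb U$ is compact and convex, and $\ell$ is convex in $u$ [14].

Fix a control horizon $\delta>0$ and let $T\in\{\delta,2\delta,\dots\}$. MPC applies a minimiser on $[0,\delta]$ and then solves the OCP again from $x(\delta)$. Write $J_\delta$ for the cost of this first step. The relaxed Lyapunov inequality with parameter $\alpha\in(0,1]$ is
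$$
V_T(x(\delta))\le V_T(x^0)-(1-\alpha)J_\delta. \tag{4}
$$
By the principle of optimality, it is equivalent to
$$
D:=V_T(x(\delta))-V_{T-\delta}(x(\delta))\le\alpha J_\delta .
$$

We call $T$ *certifying* if (4) holds for every $x^0\in\mathcal A_\varepsilon$ and every minimiser. Let $T_-(\varepsilon,\mu)$ be the least certifying horizon. Let $T_+(\varepsilon,\mu)$ be the least horizon from which on all horizons are certifying.

**Remark 1.** Under (1), feasibility and convergence need no such certificate. By Lemma 1, every trajectory meets $\{Z\le I_{\max}\}$ during $[\delta,\delta+C/I_{\max}]$. If $T\ge\delta+C/I_{\max}$, every feasible prediction therefore has $x(\delta)\in\mathcal A$, and MPC is recursively feasible on $\mathcal A$. The closed loop converges to a disease-free equilibrium, since $S$ is monotone and $Z$ is Lipschitz and integrable.

We use Pontryagin's principle [14] only at initial states from which no input can reach the cap. There it takes the following form. Along an optimal trajectory let $p(T)=0$ and
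$$
\begin{aligned}
\dot p_S&=\beta I(p_S-p_E),\\
\dot p_E&=-\partial_E\ell+\eta(p_E-p_I),\\
\dot p_I&=-\partial_I\ell+\beta S(p_S-p_E)+\gamma p_I .
\end{aligned}\tag{5}
$$
Then $v$ minimises
$$
\mu\|v\|_R^2+v_1SI(p_E-p_S)-v_2Ip_I \tag{6}
$$
over $\mathbb U-u_{\rm nom}$, and the minimised Hamiltonian $\mathcal H=\ell+p\cdot\dot x$ is constant. For $\mu>0$, strict convexity makes $v$ continuous with $v(T)=0$, so $\mathcal H\asymp Z(T)^2$. Also, $p(0)$ is the gradient of the cost with respect to $x^0$ when the input is held fixed.

### 3.2. Sufficient horizons

In this subsection $x(\cdot)$ is an optimal trajectory on $[0,T]$ from a state in $\mathcal A$ with $Z>0$. Its remaining cost is $W(t)=\int_t^T\ell=V_{T-t}(x(t))$.

**Lemma 2.** *With $Z,s,M$ evaluated at time $t$,*
$$
W(t)\le CM^{3/2}, \tag{7}
$$
$$
W(t)\le C\big(Z^2+\sqrt\mu\,Z+\mu s_+^2(T-t)\big), \tag{8}
$$
$$
W(t)\le C\big(Z^2+\sqrt\mu\,M\big). \tag{9}
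$$

*Proof.* If $M\le I_{\max}$, the nominal input is feasible and costs at most $CM\int Z$. This gives (7) in that case.

Next suppose $Z\le I_{\max}$, and let $d_0=\gamma_{\max}-\beta_{\min}$. For $d\in[0,d_0]$, take the first input on the segment from $u_{\rm nom}$ to $(\beta_{\min},\gamma_{\max})$ for which $\beta S-\gamma\le-d$. It satisfies $|v|\le C(s_++d)$.

Use this input as a feedback with $d=d_0Z/(Z+\sqrt\mu)$. Then $Z$ is non-increasing, $\mu d^2\le d_0^2Z^2$, and
$$
\tfrac{\rm d}{{\rm d}t}\big(Z^2/2+\sqrt\mu Z\big)\le-d_0\theta Z^2 .
$$
Since $\theta\ge c$ after one time unit, (8) follows. For $\mu=0$ this is also (9).

For $\mu>0$, put $z=I_{\max}\sqrt{\mu M(t)}$. Use the same feedback while $Z>z$. During this phase $\mu s_+^2\le CZ^2$, so it costs at most $C(Z(t)^2+\sqrt\mu Z(t))$. Afterwards use the nominal input, except that while $Z=z$ and $s>0$ we take $d=0$. This holds $Z$ constant, as in [10]. By Lemma 1, the further state cost is at most $Cz\sqrt{M(t)}$. The holding phase lasts at most $C\sqrt{M(t)}/z$, with input cost at most $C\mu M(t)$ per unit time. This proves (9).

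From any state in $\mathcal A$, an admissible input reaches $\{Z\le I_{\max}\}$ within time $C/I_{\max}$. Hence $W(t)\le W(0)\le C$, which covers the remaining cases. ∎

**Lemma 3.** *There is $c_1>0$ such that $Z(T)\le c_1Z(0)$ implies (4). Moreover,*
$$
Z(T)\le C\big(Z(t)+\sqrt\mu\,s_+(t)\big)\qquad\text{for all }t\in[0,T]. \tag{10}
$$

*Proof.* As $|r|\le C$, we have $J_\delta\ge cZ(0)^2$. For small $c_1$, the nominal input is feasible on $[T,T+\delta]$ and gives $D\le CZ(T)^2\le\alpha J_\delta$.

For (10) we use a last-crossing argument, similar to that in [8, Remark 2]. Put $z=Z(t)+K\sqrt\mu s_+(t)$ and suppose $Z(T)>z$. Let $T-L\ge t$ be the last time at which $Z=z$. By (8),
$$
cz^2L\le C\big(z^2+\sqrt\mu z+z^2L/K^2\big).
$$
For a large constant $K$, this gives $L\le C(1+\sqrt\mu/z)$ and hence $s_+(t)L\le C$. Since $r\le\beta_{\rm nom}s_+(t)$ after time $t$, we obtain $Z(T)\le Cz$. ∎

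The next lemma limits how long an optimal trajectory can postpone the epidemic.

**Lemma 4.** *Let $\mu>0$ and $m^2=M(t)$.*

1. *If $s\ge\sigma>0$ on $[t,t+L]\subseteq[0,T]$, then*
$$
L\le C\Big(1+\frac{W(t)}{\mu\sigma^2}+\frac1\sigma\log\frac{m^2}{Z(t)}\Big).
$$
2. *If $m^2\le K\mu$, then, with constants that also depend on $K$,*
$$
Z(T)\le m^2\exp\Big(C+C\log\frac{m^2}{Z(t)}-cm(T-t)\Big). \tag{11}
$$

*Proof.* Integrating (2) and using the Cauchy–Schwarz inequality gives
$$
\log(m^2/Z(t))\ge c\sigma(L-1)-C\sqrt{LW(t)/\mu}.
$$
Young's inequality yields the first assertion.

For the second, note that $wI\le C\ell/\sqrt\mu$. Let $t_0\ge t$ be the first time, if any, at which $H\le c_0\mu$. If the constant $c_0$ is small, (7) gives
$$
H(t_0)-H(T)\le CH(t_0)^{3/2}/\sqrt\mu\le H(t_0)/2 .
$$
Thus $H\ge\frac12\min\{H(t),c_0\mu\}\ge cm^2$ on $[t,T]$.

Choose $\sigma$ to be a sufficiently small constant multiple of $m$. Then $|s|\le\sigma$ implies $Z\ge cm^2$, so this phase lasts at most $C/m$ by Lemma 1. By (7) and the first assertion, the phase $s\ge\sigma$ lasts at most $C(1+\log(m^2/Z(t)))/m$. After these two phases, $Z\le m^2$ and $r\le-cm\theta$. This proves (11). ∎

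For $\mu>0$, write
$$
\rho=\sqrt\mu/\varepsilon,\qquad F(\varepsilon,\mu)=\varepsilon^{-1/2}+\mu^{-1/2}\log\rho .
$$

**Proposition 1.** *If $\mu\le c\varepsilon^2$, then $T_+\le C$. If $\rho\ge2$, then $T_+\le CF(\varepsilon,\mu)$.*

*Proof.* Let $x^0\in\mathcal A_\varepsilon$. By (8), $\min_tZ(t)^2\le C(Z(0)^2/T+\mu)$. Hence (10) gives
$$
Z(T)\le C\big(Z(0)/\sqrt T+\sqrt\mu\big),
$$
and the first assertion follows from Lemma 3.

For the second, let $T$ exceed a large multiple of $F$, so that all times constructed below lie in $[0,T]$. Put $z_0=\min\{\mu,\varepsilon\}$ and $d=\log(\mu/z_0)\le\log\rho$. Call a time *regular* if $z_0\le Z\le\sqrt\mu$ at that time. By Lemma 1, every time with $Z\ge z_0$, including time zero, is followed by a regular time within $C/\sqrt\mu$.

We claim the following for a large constant $K\ge16$. A regular time $t$ with $m^2=M(t)>K\mu$ is followed, within $C(\mu^{-1/2}+d/m)$, by a regular time with $M\le m^2/4$.

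Indeed, (9) gives $W(t)\le C\sqrt\mu m^2$. While $M>m^2/16$, either $Z>m^2/32$ or $s\ge cm$. By Lemma 1 and Lemma 4(1), $M$ therefore reaches $m^2/16$ after a time
$$
L\le C\Big(\frac1{\sqrt\mu}+\frac{d+\log(m^2/\mu)}m\Big)\le C\Big(\frac1{\sqrt\mu}+\frac dm\Big).
$$
Suppose $Z<z_0$ throughout the descent from $M=m^2/4$ to $M=m^2/16$. Then $M-Z$ falls by at least $m^2/8$, at speed $\beta s_+I\le Cmz_0$. Consequently
$$
m\le Cz_0L\le C\sqrt\mu\,e^{-d}(1+d)\le C\sqrt\mu ,
$$
which is impossible for large $K$. So $Z\ge z_0$ at some time during the descent, and the claim follows.

Apply the claim up to $k=\lceil\log_2(C'\rho)\rceil$ times, with $C'$ large, stopping if $M\le K\mu$. The successive values of $m$ at least halve and exceed $\sqrt\mu$, so their reciprocals sum to at most $2/\sqrt\mu$. The elapsed time is at most $C(1+k+d)/\sqrt\mu\le CF$.

If all $k$ steps are made, then $M\le4^{-k}$. By Lemma 1, $Z\le C\sqrt\mu\,2^{-k}$ at some point within a further time $1/\sqrt\mu$. Now (10) gives $Z(T)\le c_1\varepsilon$.

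Otherwise we stop at a regular time $t$ with $m^2=M(t)\le K\mu$. With $n=m/\sqrt{z_0}\ge1$, inequality (11) yields
$$
Z(T)/z_0\le\exp\big(C+C\log n-cn\sqrt{z_0}\,(T-t)\big).
$$
This is at most $c_1$ once $T-t\ge C/\sqrt{z_0}$, and $1/\sqrt{z_0}\le CF$. In both cases Lemma 3 gives (4). ∎

### 3.3. Necessary horizons

The first obstruction is the slow decay of a small outbreak at the threshold. It also affects many non-quadratic costs, including costs linear in the prevalence.

**Proposition 2.** *Let $\alpha<1$ and let $\varepsilon$ be sufficiently small.*

1. *For the cost (3) with $\mu>0$, every certifying horizon satisfies $T\ge c\min\{\varepsilon^{-1/2},\rho\}$.*
2. *Replace (3) by a fixed continuous cost for which minimisers exist. Suppose $\ell\ge c(Z^k+|v|^2)$ for some $k>0$, and $\ell(x,u_{\rm nom})\le CZ$ when $S\le\bar S$. Then every certifying horizon satisfies $T\ge c'\varepsilon^{-1/2}/\log(1/\varepsilon)$, where $c'>0$ also depends on the cost.*

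*Proof.* Start the closed loop at $s=0$, $Z=2\varepsilon$. The prevalence is non-increasing, so the state stays in $\mathcal A$. While $Z(t)\ge\varepsilon$, summing (4) gives $\int_0^t\ell\le V_T(x^0)/(1-\alpha)$. Also, $|s(t)|\le C\varepsilon t$, so (2) gives
$$
\log\frac{2\varepsilon}{Z(t)}\le C\varepsilon t^2+C\Big(t\int_0^t|v|^2\Big)^{1/2}. \tag{12}
$$

In the first case $V_T(x^0)\le C\varepsilon^2T$. Fix an integer $n$. For $t\le nT$, the right side of (12) is at most $C\varepsilon n^2T^2+C\sqrt n\,T/\rho$. If $T\le c_n\min\{\varepsilon^{-1/2},\rho\}$ with $c_n$ small, this is less than $\log2$. Then $Z\ge\varepsilon$ on $[0,nT]$, and hence $c\varepsilon^2nT\le C\varepsilon^2T$. A large $n$ gives a contradiction.

In the second case $V_T(x^0)\le C\varepsilon T$. Put $t_1=c\varepsilon^{-1/2}$ with $c$ small. We may assume $T\le t_1$, and (12) then gives $Z\ge\varepsilon$ on $[0,t_1]$. Let $U_j=V_T(x(jT))$. The closed-loop input is itself feasible for the OCP, so
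$$
U_j\le\int_{jT}^{(j+1)T}\ell\le\frac{U_j-U_{j+1}}{1-\alpha}\qquad\text{if }(j+1)T\le t_1 .
$$
Thus $U_{j+1}\le\alpha U_j$. For $j=\lfloor t_1/T\rfloor$ we obtain $c\varepsilon^k\le U_j\le C\alpha^j$, so $j\le C\log(1/\varepsilon)$. ∎

The second obstruction appears when interventions are cheap. An optimal prediction then either holds the prevalence almost constant or lets it grow. In the first situation cost is paid with almost no decrease of $V_T$, and in the second $V_T$ increases.

**Proposition 3.** *Let $\alpha<1$. There are $c_2,\rho_0>0$ such that, if $\mu\le\sqrt\varepsilon$ and $\rho\ge\rho_0$, no horizon with*
$$
\rho^{2/11}\le T\le c_2\,\mu^{-1/2}\log\rho
$$
*is certifying.*

*Proof.* See the appendix. ∎

### 3.4. Small outbreaks at a fixed weight

Define
$$
\omega=\bar\theta\sqrt{\beta_{\rm nom}\gamma_{\rm nom}/2},\qquad
\zeta_a(\tau)=\frac{\cosh^2a}{\cosh^2(a-\omega\tau\cosh a)} .
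$$
The profile $\zeta_a$ is the small-epidemic wave of Kermack and McKendrick [1]. For $\theta_0\in[0,1]$, put $\vartheta(t)=\bar\theta+(\theta_0-\bar\theta)e^{-(\eta+\gamma_{\rm nom})t}$ and
$$
G(\theta_0)=\int_0^\delta\|(1-\vartheta(t),\vartheta(t))\|_Q^2\,{\rm d}t>0 .
$$

**Lemma 5.** *Fix $\mu>0$ and let $z=Z(0)\to0$. The following limits hold for any choice of minimisers.*

1. *Fix $T$ and $S(0)=S\in(0,1)$. Let $(E,I)(0)$ be a positive eigenvector of $\left(\begin{smallmatrix}-\eta&\beta_{\rm nom}S\\ \eta&-\gamma_{\rm nom}\end{smallmatrix}\right)$, with eigenvalue $r_S$. Then $D/J_\delta\to e^{2r_ST}$.*
2. *Suppose $\theta(0)\to\theta_0$, $s(0)/\sqrt z\to2\omega\sinh a/(\bar\theta\beta_{\rm nom})$ and $T\sqrt z\to\tau\in(0,\infty)$. Then*
$$
D/J_\delta\to\zeta_a(\tau)^2\,G(\bar\theta)/G(\theta_0).
$$

*Proof.* In the first case the nominal input is feasible and costs $O(z^2)$. Optimal inputs therefore tend to $u_{\rm nom}$ in $L^2$, and $(E,I)/z$ converges uniformly to the solution of the linearised system. Comparison with the nominal input now shows that the input cost is $o(z^2)$. The same reasoning applies from $x(\delta)$.

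After division by $z^2$, the quantities $V_T(x^0)$, $V_T(x(\delta))$ and $J_\delta$ thus converge to a common positive multiple of the integrals of $e^{2r_St}$ over $[0,T]$, $[\delta,T+\delta]$ and $[0,\delta]$. Since $D=V_T(x(\delta))-V_T(x^0)+J_\delta$, the assertion follows.

In the second case put $m=\sqrt z$. Under every input $H\le Cm^2$, so $Z\le Cm^2$, $|s|\le Cm$, and the cap cannot be reached. Let $U=\max\{|p_E|,|p_I|\}+|p_S|/m$. Since $\beta S-\gamma\le Cm$, equations (5) give $-\dot U\le CmU+Cm^2$. As $T\le C/m$, we get $U\le Cm$, and (6) gives $|v|\le Cm^3$. This also holds for the OCP from $x(\delta)$.

Along any trajectory on $[0,T+\delta]$ with $|v|\le Cm^3$, equation (2) gives $\theta=\vartheta+o(1)$. In the rescaled time $mt$, the pair $(s/m,Z/m^2)$ therefore converges uniformly to the solution of
$$
\xi'=-\gamma_{\rm nom}\bar\theta\zeta,\qquad \zeta'=\beta_{\rm nom}\bar\theta\xi\zeta .
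$$
Here $(\log\zeta)''=-2\omega^2\zeta$, $\zeta(0)=1$ and $\zeta'(0)=2\omega\sinh a$, so $\zeta=\zeta_a$. The costs on $[0,\delta]$ and $[T,T+\delta]$ are accordingly
$$
z^2\big(G(\theta_0)+o(1)\big)\quad\text{and}\quad z^2\big(\zeta_a(\tau)^2G(\bar\theta)+o(1)\big).
$$
Finally, $D$ is at most the cost of extending the first prediction nominally over $[T,T+\delta]$. It is at least the cost of the last step of an optimal prediction from $x(\delta)$. Both have the stated asymptotics. ∎

The eigenvalue $r_S$ is continuous in $S$ and has the sign of $S-\bar S$.

### 3.5. The sharp horizon

We can now combine the bounds.

**Theorem 1.** *Assume (1), use the cost (3), and fix $\alpha\in(0,1)$. There are $c,C>0$ such that, for all $\varepsilon\in(0,1]$ and $\mu\in[0,1]$:*

1. *If $\mu\le c\varepsilon^2$, then $T_+(\varepsilon,\mu)\le C$.*
2. *If $\mu\ge C\varepsilon^2$, then*
$$
T_-(\varepsilon,\mu)\asymp T_+(\varepsilon,\mu)\asymp\frac1{\sqrt\varepsilon}+\frac1{\sqrt\mu}\log\frac{\sqrt\mu}\varepsilon .
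$$

*Proof.* Proposition 1 gives the upper bounds. In the second assertion $\rho$ is large and $\varepsilon\le1/\rho$ is small.

If $\mu>\sqrt\varepsilon$, then $F\le C\varepsilon^{-1/2}$ and $\rho\ge\varepsilon^{-1/2}$, so Proposition 2 suffices.

Let $\mu\le\sqrt\varepsilon$. Proposition 2 gives $T_-\ge c\rho^{1/2}\ge\rho^{2/11}$, and Proposition 3 then gives $T_-\ge c_2\mu^{-1/2}\log\rho$. For $\mu<\varepsilon$ this is at least $cF$. For $\mu\ge\varepsilon$, Proposition 2 also gives $T_-\ge c\varepsilon^{-1/2}$. ∎

**Theorem 2.** *Assume (1), use the cost (3), and fix $\mu,\alpha\in(0,1]$. Put $b=(\alpha\min_{[0,1]}G/G(\bar\theta))^{1/4}\le1$. Then*
$$
\lim_{\varepsilon\to0}\sqrt\varepsilon\,T_\pm(\varepsilon,\mu)=c_\star:=\max_{a\in\mathbb R}\frac{a+\operatorname{arcosh}(b^{-1}\cosh a)}{\omega\cosh a}.
$$

*Proof.* Denote the last quotient by $\tau_a$. It is continuous in $a$, positive for $a>0$, and tends to zero as $|a|\to\infty$. For $\tau>0$, the difference $\zeta_a(\tau)-b^2$ has the sign of $\tau_a-\tau$.

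Suppose that, along a sequence $\varepsilon\to0$, there are certifying horizons with $T\sqrt\varepsilon\le\tau<c_\star$. A constant subsequence of horizons contradicts Lemma 5(1) with $S>\bar S$. Thus $T\to\infty$. Take $z=(\tau/T)^2\ge\varepsilon$, let $a$ maximise $\tau_a$, and let $\theta_0$ minimise $G$. Lemma 5(2) gives $\lim D/J_\delta>\alpha$, a contradiction.

Conversely, suppose that (4) fails along a sequence with $\varepsilon\to0$, $z=Z(0)\ge\varepsilon$ and $T\sqrt\varepsilon\ge\tau>c_\star$. Put $n=\sqrt{M(0)/z}\ge1$. By (11) with $K=1/\mu$,
$$
Z(T)/z\le\exp\big(C+C\log n-cnT\sqrt z\big).
$$
This tends to zero along any subsequence on which $T\sqrt z\to\infty$ or $s(0)/\sqrt z\to\infty$. If $s(0)/\sqrt z\to-\infty$, equation (2) gives $Z(T)/z\to0$ directly. Lemma 3 rules out all three possibilities.

Hence $z\to0$, and Lemma 5(2) applies along a subsequence with $\lim T\sqrt z>c_\star$. It gives $\lim D/J_\delta<\alpha$, again a contradiction. ∎

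The constant $c_\star$ does not depend on $\mu$, $R$, the cap or the limits on intervention. The case $\alpha=1$ shows that order $\varepsilon^{-1/2}$ is needed even to make $V_T$ non-increasing.

**Remark 2.** Theorem 1 of [13] states (4) on $\mathcal A'=\mathcal A\setminus\{S\ge\bar S,\ I\le\varepsilon\}$. Under (1), this fails for every $\lambda<1$, every $\alpha<1$ and every $T$. To see this, choose $S<\bar S$ with $e^{2r_ST}>\alpha$ and apply Lemma 5(1). The difficulty is that the decay rate used in [13, Proposition 1] is not uniform as $S\uparrow\bar S$.

Theorem 2 restores the inequality on $\mathcal A_\varepsilon$, with cross terms allowed in $Q$ and $R$. For $\lambda=1$, our Theorem 1 gives it on all of $\mathcal A$, since (4) is trivial when $Z=0$.

## 4. Numerical Illustration

The example in [13] has $\beta_{\rm nom}=0.44$, $\gamma_{\rm nom}=1/6.5$ and $\eta=1/4.6$, with time in days. These values give $\bar\theta\approx0.5856$ and $\omega\approx0.10773$. Taking $a=1.2$ and using $b\le1$,
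$$
c_\star\ge\frac{2.4}{\omega\cosh1.2}\approx12.3\text{ days}
$$
for every $Q$, $R$, $\delta$ and $\alpha$.

The simulations in [13] stop at infection levels of $10^{-8}$. At $\varepsilon=10^{-8}$, the leading term $c_\star/\sqrt\varepsilon$ exceeds 330 years. This figure evaluates the asymptotic formula and is not a simulation. By comparison, [13] reports feasibility and convergence from its test state with $T=2$ days. The two figures are consistent with Remark 1: the controller can work at horizons far below those at which its value function satisfies (4).

## 5. Conclusions and Outlook

For a suppressible SEIR epidemic, we determined the order of the horizon at which the relaxed Lyapunov inequality holds down to prevalence $\varepsilon$, for all weights $\mu\in[0,1]$ outside a window $c\varepsilon^2<\mu<C\varepsilon^2$. Tuning the weight cannot improve on $\varepsilon^{-1/2}$ unless $\mu=O(\varepsilon^2)$. Within the class of non-quadratic costs in Proposition 2, at most a logarithmic factor can be saved.

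Two questions remain open. We have not described the collapse inside the window. Our upper bounds also use $\beta_{\min}<\gamma_{\max}$, and the dependence on $\mu$ may differ when suppression is impossible.

## Appendix A. Proof of Proposition 3

We select a state at which (4) fails by minimising the difference between $V_T$ and a test function. This device comes from the theory of viscosity solutions [15]. It gives information on the initial costate without requiring $V_T$ to be differentiable.

Put $\sigma=\rho^{-1/11}$. The hypotheses give
$$
\varepsilon=\sqrt\mu\,\sigma^{11},\qquad \sqrt\mu\le\sigma^2,\qquad T\ge\sigma^{-2}.
$$
We first fix a small $\kappa>0$ and then take $\sigma$ sufficiently small. Constants are independent of $\kappa$ unless indicated. Let
$$
\mathcal B=\{|s-\sigma|\le\kappa\sigma,\ |\theta-\bar\theta|\le\kappa,\ 0<Z\le\sqrt\mu\,\sigma^{10}\}\subset\mathcal A .
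$$
From $\mathcal B$, every input gives $H\le C\sigma^2$. Hence $Z\le C\sigma^2$, $|s|\le C\sigma$ and $r\le C\sigma$, and the cap cannot be reached. In particular, $V_T$ is continuous on $\mathcal B$. By (9), $V_T\le C\sqrt\mu\sigma^2$ there. Also, $\theta$ stays in a fixed compact subinterval of $(0,1)$, because $\dot\theta=\eta$ at $\theta=0$ and $\dot\theta=-\beta S\le-c$ at $\theta=1$.

**Step 1: costate estimates.** Along an optimal trajectory from $\mathcal B$, define
$$
P_E=\frac{Ep_E}\mu,\qquad P_I=\frac{Ip_I}\mu,\qquad P=P_E+P_I,
$$
$$
q=\frac{Z(p_I-p_E)}\mu,\qquad g=\frac{Z^2+Z|p_S|}\mu,\qquad N=|P|+\frac g\sigma .
$$
The rates $k_E=\beta SI/E$ and $k_I=\eta E/I$ lie in $[c,C]$. Equations (5) give
$$
\begin{aligned}
\dot P&=O(g),\\
\dot P_E&=(k_E+k_I)P_E-k_IP+O(g),\\
\dot P_I&=(k_E+k_I)P_I-k_EP+O(g),\\
\dot q&=(\eta+\gamma+r)q+O\big((\sigma+|v|)|P_E|+g\big),\\
\dot g&\le\max\{r,2r\}\,g+CZ(g+|P_E|).
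\end{aligned}\tag{13}
$$
In these variables the Hamiltonian is
$$
\mathcal H/\mu=\|v\|_R^2+Pr+q\dot\theta+O(g). \tag{14}
$$

By (13), $\dot N\le C\sigma(N+|P_E|)$ and $\frac{\rm d}{{\rm d}t}|P_E|\ge c|P_E|-CN$. For a large constant $C'$, the function $|P_E|-C'N$ is therefore non-decreasing whenever it is positive. Since $P_E(T)=0$, it is never positive. Together with (6), this yields
$$
|P_E|+|P_I|+|v|\le CN,\qquad N(t')\le N(t)e^{C\sigma(t'-t)}\quad(t'\ge t). \tag{15}
$$
As $\gamma+r\ge0$ and $q(T)=0$, it follows that
$$
|q(t)|\le C\int_t^Te^{-\eta(t'-t)}(\sigma+|v|)N\,{\rm d}t'\le C(\sigma+N(t))N(t). \tag{16}
$$

After division by $\mu$, expression (6) equals $\|v\|_R^2-\theta Pw$ plus a linear form in $v$ with coefficients $O(\sigma|P|+|q|+g)$. Let $v^\circ$ minimise $\|v\|_R^2-w$ on the cone $v_1\le0\le v_2$, and let $\nu>0$ be the value of $w$ at $v^\circ$. For small $|P|$ the unperturbed minimiser is $\theta P_+v^\circ$, and minimisers depend Lipschitz continuously on the linear term. Thus, whenever $N=O(\sigma)$,
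$$
w=\nu\theta P_++O(\sigma^2),\qquad r=\theta(\beta_{\rm nom}s-\nu\theta P_+)+O(\sigma^2). \tag{17}
$$
At such times $\dot\theta=-(\eta+\gamma_{\rm nom})(\theta-\bar\theta)+O(\sigma)$, so $\theta$ cannot leave $[\bar\theta-\kappa,\bar\theta+\kappa]$.

**Step 2: choice of the initial state.** Put
$$
P^*=\frac{\beta_{\rm nom}\sigma}{\nu\bar\theta},\qquad P^0=(1+K\kappa)P^*,\qquad K=5+2/\bar\theta,
$$
and assume $\kappa\le1/K$. By (17), $P^*$ is approximately the costate that holds the prevalence constant.

Let $y=\log(Z/(\sqrt\mu\sigma^{10}))$, so that $y\le0$ on $\mathcal B$. Define
$$
\psi(0)=0,\qquad \psi'(y)=P^0\min\{1,(-1-y)_+\},
$$
$$
\Phi=\mu\psi(y)-\Lambda\sqrt\mu\,(s-\sigma)^2 .
$$
Since $V_T-\Phi\to\infty$ as $y\to-\infty$, this difference has a minimiser $x^0\in\mathcal B$. Denote its $y$-coordinate by $y_0$.

Compare $x^0$ with the point having the same $y,\theta$ and $s=\sigma$. This gives $\Lambda(s(0)-\sigma)^2\le C\sigma^2$. Choose $\Lambda=\Lambda(\kappa)$ so large that $|s(0)-\sigma|\le\kappa\sigma/2$.

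Fix any optimal input from $x^0$. Its cost is a smooth function of the initial state, is at least $V_T$ on $\mathcal B$, and equals $V_T$ at $x^0$. Its difference with $\Phi$ is therefore also minimal at $x^0$. The first-order conditions give $|p_S(0)|\le\Lambda\sqrt\mu\sigma$ and
$$
P(0)=\psi'(y_0)\ \text{ if }y_0<0,\qquad P(0)\le0\ \text{ if }y_0=0. \tag{18}
$$
In particular, $g(0)\le\sigma^{10}$. We also have $Z(0)\le\sigma^{12}$.

**Step 3: $x^0\in\mathcal A_\varepsilon$.** Suppose $y_0\le-2$, so that $P(0)=P^0$. Consider the maximal initial interval on which $|P-P^0|\le\kappa P^*$ and $g\le\sigma^2$. There $N=O(\sigma)$, $|\theta-\bar\theta|\le\kappa$ and $s\le(1+\kappa)\sigma$. The choice of $K$ gives $\nu\theta P\ge(1+2\kappa)\beta_{\rm nom}\sigma$. Hence $r\le-c\kappa\sigma$ by (17), and
$$
Z\le\sigma^{12}e^{-c\kappa\sigma t},\qquad \dot g\le-c\kappa\sigma g+C\sigma Z .
$$
It follows that $g\le C_\kappa\sigma^{10}$ and $|P-P^0|\le C\int g\le C_\kappa\sigma^9$. Both bounds are strictly better than those defining the interval, so the interval extends to $T$. This contradicts $P(T)=0$.

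Thus $y_0>-2$, and $Z(0)\ge e^{-2}\sqrt\mu\sigma^{10}\ge\varepsilon$.

**Step 4: $s(T)\ge\sigma^{3/2}$.** By (9), there is a constant $C_0$ with
$$
W\le C_0(Z^2+\sqrt\mu Z+\sqrt\mu s^2).
$$
In particular, the inequality
$$
W(t)\le2C_0\sqrt\mu\,s(t)^2 \tag{19}
$$
holds at $t=0$. Suppose it holds at a time $t$ with $s(t)\ge\sigma^{3/2}$. Put $L=c/\sqrt\mu$ with $c$ small. On $[t,\min\{t+L,T\}]$, the Cauchy–Schwarz inequality shows that $s$ falls by at most $C\sqrt{LW(t)}\le s(t)/2$.

If $t+L\le T$, some $t'\in[t+L/2,t+L]$ satisfies $Z(t')\le C\sqrt{W(t)/L}\le C\sqrt\mu s(t)$. Since $\sqrt\mu\le\sigma^2$,
$$
Z(t')^2+\sqrt\mu Z(t')\le C\mu s(t)\le\sqrt\mu\,s(t')^2 .
$$
So (19) holds at $t'$. By induction, $s(T)\ge2^{-1-2T/L}s(0)$, provided that this lower bound is at least $\sigma^{3/2}$. That is the case when $c_2$ is small.

**Step 5: $|P(0)|\ge c\sigma^4$.** Suppose $Z(T)<\sqrt\mu\sigma^2$. Let $[t_1,T]$ be the maximal final interval on which $|v|\le\sigma^2$, and let $n$ be the maximum of $N$ there. On this interval, Step 4 gives $r\ge c\sigma^{3/2}$. By (5) and (15), $|p_S(t)|\le C\mu n(T-t)$. Consequently
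$$
g(t)\le\sigma^4\big(1+Cn(T-t)\big)e^{-c\sigma^{3/2}(T-t)} .
$$
Since $|P(t)|\le C\int_t^Tg$, we obtain $n\le C\sigma^{5/2}+C\sigma n$. Thus $|v|\le C\sigma^{5/2}<\sigma^2$, which forces $t_1=0$. But then $T\ge\sigma^{-2}$ gives
$$
Z(0)\le\sqrt\mu\exp(-c\sigma^{-1/2})<\varepsilon,
$$
contrary to Step 3.

Therefore $\mathcal H\ge cZ(T)^2\ge c\mu\sigma^4$. Inserting $u_{\rm nom}$ into the Hamiltonian at time zero gives $\mathcal H\le C\mu N(0)$. As $g(0)/\sigma\le\sigma^9$, we conclude that $|P(0)|\ge N(0)/2\ge c\sigma^4$.

**Step 6: $P(0)>0$.** Suppose $P(0)<0$ and now write $n=N(0)$. On $[0,1/\sigma]$ we have $N\le Cn$ and $Z\le C\sigma^{12}$. By (13) and Step 5,
$$
g\le C(\sigma^{10}+\sigma^{11}n)\le C\sigma^6n,\qquad P\le-n/3
$$
on this interval. Integrating the equations for $P_E$ and $P_I$ backwards from $1/\sigma$ gives $P_E,P_I\le-cn$ on $[0,1/(2\sigma)]$.

There the coefficient of $v_1\le0$ in (6) is negative and that of $v_2\ge0$ is positive, so $v=0$. Since $v$ is bounded, (15) and the integral bound in (16) give $|q(0)|\le C\sigma n$. At time zero we also have $r\ge c\sigma$ and $|\dot\theta|\le C(\kappa+\sigma)$. For small $\kappa$, equation (14) now gives
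$$
\mathcal H/\mu\le-c\sigma n+C(\kappa+\sigma)\sigma n+C\sigma^6n<0,
$$
a contradiction.

**Step 7: failure of (4).** By (18) and the preceding steps,
$$
-2<y_0<-1,\qquad c\sigma^4\le P(0)=\psi'(y_0)\le P^0 .
$$
On $[0,\delta]$ we have $N=O(\sigma)$ and $P=P(0)+O(\sigma^{10})$. Moreover, $y$ changes by $O(\sigma)$, $s$ changes by $O(\sqrt\mu\sigma^{10})$, and $|\theta-\bar\theta|\le\kappa$. Thus $x(\delta)\in\mathcal B$. With $\Delta\psi=\psi(y(\delta))-\psi(y_0)$, minimality gives
$$
V_T(x(\delta))-V_T(x^0)\ge\Phi(x(\delta))-\Phi(x^0)\ge\mu(\Delta\psi-\sigma^{10}). \tag{20}
$$

If $P(0)\le P^*/2$, then (17) gives $r\ge c\sigma$ on $[0,\delta]$. The function $\psi'$ is non-negative and $C\sigma$-Lipschitz. It is therefore at least $c\sigma^4$ on an interval of length $c\sigma^3$ to the right of $y_0$. Hence $\Delta\psi\ge c\sigma^7$, and (20) shows that $V_T$ increases.

If $P(0)>P^*/2$, then (17) gives $w\ge c\sigma$, so $J_\delta\ge c\mu\sigma^2$. Since $P(0)\le P^0$, it also gives $r\ge-C\kappa\sigma$, so $\Delta\psi\ge-C\kappa\sigma^2$. By (20),
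$$
V_T(x(\delta))-V_T(x^0)+(1-\alpha)J_\delta\ge\mu\sigma^2\big(c(1-\alpha)-C\kappa-\sigma^8\big)>0
$$
for small $\kappa$. In both cases (4) fails at $x^0\in\mathcal A_\varepsilon$. ∎
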